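\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\res}{res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Distributed Monotone Inclusions and Convex Programs with Coupled
  Non-Linear Constraints in $\tilde O(\sqrt d)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study how often compute nodes must communicate to solve the
  problems to which consensus ADMM applies. In their most general
  form, each of $m$ nodes holds a maximal monotone operator on $\R^d$,
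  and a zero of the sum is sought. We give a deterministic algorithm
  that reaches accuracy $\varepsilon$ in
  $O(\sqrt d\,\log^7(md/\varepsilon))$ rounds, each of which sums one
  $d\times(d+1)$ matrix per node. The operators need not be smooth,
  strongly monotone, or subdifferentials. The bound therefore covers
  convex programs with arbitrarily many local variables and non-linear
  constraints, where $d$ counts only the shared variables and the
  constraints that couple the nodes. At high accuracy, the standard
  methods for these problems need about $d$ or $\sqrt{md}$ rounds. Our
  main tool is a variant of mean curvature flow. It smooths any
  monotone map so that it satisfies a dimension-free bound on its
  second derivatives, and this bound is preserved under sums. As usual
  in communication complexity, local computation is unrestricted.
\end{abstract}

\section{Introduction}

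When every data point contributes a constraint to an optimization
problem, the constraints often have to be spread over many compute
nodes. The nodes then alternate between local work and communication,
and a basic measure of cost is the number of communication rounds.

Giesen and Laue~\cite{GL} extended the alternating direction method of
multipliers (ADMM) to this setting, allowing arbitrary convex
constraints. They left the convergence rate open. Their experiments
measure the number of rounds against the number of nodes, the number of
constraints, and the accuracy, and they find that high accuracy is
expensive. This raises the question of how few rounds suffice if the
dependence on all three quantities must be mild and nothing but
convexity may be assumed.

We address this question for programs of the form
\begin{equation}\label{eq:program}
  \begin{array}{cl}
    \min_{x,z_i} & \sum_{i=1}^m f_i(x,z_i)\\[2pt]
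    \textrm{s.t.} & \sum_{i=1}^m g_i(x,z_i)\le 0\\[2pt]
    & (x,z_i)\in C_i \quad i=1,\ldots,m.
  \end{array}
\end{equation}
The variables $x\in\R^{n_1}$ are shared and $z_i$ is private to node
$i$. The convex set $C_i$ collects the local constraints of that node.
The convex maps $g_i$ take values in $\R^{n_2}$ and describe constraints
that couple all nodes, such as budgets or bounds on class-wise losses.
If there are both shared variables and coupling constraints, then
eliminating the private variables leaves a saddle point problem in
dimension $d=n_1+n_2$. Hence we work with sums of monotone operators,
which also include monotone games and variational inequalities.

We show that $\tilde O(\sqrt d)$ rounds always suffice, where $\tilde O$
hides a power of $\log(md/\varepsilon)$; see Theorems~\ref{thm:main}
and~\ref{thm:program}. The bound does not depend on the number of local
constraints or private variables.

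The algorithm maintains a Gaussian distribution and shrinks it along a
central path. For general operators such a path can be very unstable.
Therefore, every node first smooths its own operator by a non-linear
heat equation. The smoothed operators satisfy a strong form of
self-concordance that carries over to their sum with the same
constant. The price of the smoothing is also additive, and it totals
$\tilde O(d)$, whereas one barrier per node would cost $md$. The
equation is insensitive to skew-symmetric linear terms, which is what
allows us to go beyond minimization.

Our result concerns communication only. We do not claim that the
smoothing can be evaluated in polynomial time, and we prove no lower
bound.

\paragraph{Related work.}

Consensus ADMM is an instance of monotone operator
splitting~\cite{EB,Spingarn}. Its general guarantees are polynomial in
$1/\varepsilon$, even with acceleration~\cite{Lieder}. Cutting plane
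methods apply to monotone problems and need $\tilde O(d)$
rounds~\cite{JLSW,NOR}. Sampling methods for LP-type problems also use
a number of rounds that is linear in the dimension~\cite{AKZ}. An
interior point method with one universal barrier per node needs
$\tilde O(\sqrt{md})$ rounds, and the path-following theory for
monotone operators requires compatibility with a barrier~\cite{NN}.

The closest result is that of Lee and Sidford~\cite{LS}, who solve
linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations. Ghadiri
et al.~\cite{Ghadiri} adapt such methods to the distributed setting,
and Song and Zhang~\cite{SZ} extend the barrier to semidefinite
programs. These algorithms are computationally efficient. However, they
need a specific type of constraint, and for
Problem~\eqref{eq:program} their dimension parameter grows with the
private parts of the program. We are not aware of an earlier bound for
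general monotone inclusions, or for Problem~\eqref{eq:program} with
both kinds of coupling, that is sublinear in $d$ and polylogarithmic in
$m$ and $1/\varepsilon$.

Several ingredients come from elsewhere. Gaussian smoothing is a known
means of saving rounds~\cite{BJLLS,Scaman}, and for gradients our
central path equations are those of Gaussian variational
inference~\cite{OA}. Without its reference metric, our flow is the mean
curvature flow of a spacelike graph~\cite{LL,LiS}. For saddle functions
it corresponds to the twisted Monge--Amp\`ere equation~\cite{SW}. The
identities in Lemma~\ref{lem:identities} are coordinate versions of the
usual evolution equations of this flow. We use them in the manner of
Calabi's third derivative estimate~\cite{Calabi}, together with
Hamilton's maximum principle~\cite{Hamilton}.
Hildebrand~\cite{Hildebrand} used Monge--Amp\`ere equations to
construct barriers, and Laddha, Lee and Vempala~\cite{LLV} introduced
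strong self-concordance. What we add is a growing reference metric in
the flow, and the resulting estimates that are stable under sums.

\section{Distributed monotone inclusions}
\label{sec:problem}

We write $|\cdot|$ for the Euclidean and the Frobenius norm,
$\|\cdot\|$ for the spectral norm, $\sym J=(J+J^\top)/2$, and
$S[k]=k^\top Sk$. A map $b:\R^d\to\R^d$ is \emph{firmly non-expansive} if
$|b(x)-b(y)|^2\le (x-y)^\top(b(x)-b(y))$ for all $x,y$. These maps are
exactly the resolvents $(I+A)^{-1}$ of maximal monotone operators, and
$I-b$ is firmly non-expansive whenever $b$ is~\cite{BC}.

In one \emph{round}, every node sends a message to a coordinator, which
broadcasts a reply. In our algorithm the reply is just the sum of the
messages. Our main result is stated in terms of the primal and dual
residuals that are commonly used for stopping ADMM.

\begin{theorem}\label{thm:main}
  Let node $i$ hold a maximal monotone operator $A_i$ on $\R^d$, and
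  let $0<\varepsilon\le R/2$ be given. Assume that there are $x^*$ and
  $\lambda_i^*\in A_i(x^*)$ with $\sum_i\lambda_i^*=0$ and
  $|x^*|^2+\sum_i|\lambda_i^*|^2\le R^2$. A deterministic algorithm
  finds a common point $x$, and at every node a pair
  $(x_i,\lambda_i)$, such that
  \[
    \lambda_i\in A_i(x_i),\qquad |x_i-x|\le\varepsilon,\qquad
    \Big|\sum_i\lambda_i\Big|\le\varepsilon .
  \]
  It uses $O(\sqrt d\,\log^7(mdR/\varepsilon))$ rounds and messages of
  $O(d^2\log(mdR/\varepsilon))$ bits.
\end{theorem}

Since all parameters except $d$ enter logarithmically, we can afford to
regularize the problem first.

\begin{definition}
  An \emph{instance of size} $\Lambda\ge\max\{m,d,2\}$ consists of a
  number $\mu\in[1/\Lambda,1]$ and one firmly non-expansive map $b_i$
  per node with $|b_i(0)|\le\Lambda$. To \emph{solve} it means to find
  a point within distance $1/\Lambda$ of the unique zero $\bar x$ of
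  $\sum_i(b_i(x)+\mu x)$. The instance is \emph{smooth} if $|b_i|\le1$
  everywhere and the $b_i$ have bounded derivatives of all orders.
\end{definition}

\begin{lemma}\label{lem:reduction}
  Without communication, the task in Theorem~\ref{thm:main} reduces to
  solving an instance of size $O(mdR^2/\varepsilon^2)$, and an instance
  of size $\Lambda_0$ reduces to a smooth instance of any size
  $\Lambda\ge6\Lambda_0^3$.
\end{lemma}
\begin{proof}
  Scaling the graphs of the operators, we may assume $R=1$. Let
  $\delta=\varepsilon/2$, $\mu=\delta^2/m$, and
  $b_i=I-(I+\delta A_i)^{-1}$. For every $x$, the pair
  $x_i=x-b_i(x)$, $\lambda_i=b_i(x)/\delta$ satisfies
  $\lambda_i\in A_i(x_i)$. At $\bar x$ we have
  $\sum_i\bar\lambda_i=-\delta\bar x$, and monotonicity gives
  \[
    0\le\sum_i(\bar\lambda_i-\lambda_i^*)^\top(\bar x-\delta\bar\lambda_i-x^*)
    =-\delta\,\bar x^\top(\bar x-x^*)
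    -\delta\sum_i\bar\lambda_i^\top(\bar\lambda_i-\lambda_i^*).
  \]
  By the Cauchy--Schwarz inequality,
  $|\bar x|^2+\sum_i|\bar\lambda_i|^2\le1$. Hence
  $|x-\bar x|\le\delta^2/m$ implies $|x_i-x|\le2\delta$ and
  $|\sum_i\lambda_i|\le2\delta$. Also
  $|b_i(0)|\le|b_i(\bar x)|+|\bar x|\le2$. This proves the first claim.

  For an instance of size $\Lambda_0$, strong monotonicity gives
  $|\bar x|\le\Lambda_0^2$, so $|b_i(\bar x)|\le2\Lambda_0^2$. Write
  $b_i=(I+B_i)^{-1}$ and add to $B_i$ the normal cone of the ball of
  radius $K=3\Lambda_0^2$ around the origin. The sum is maximal
  monotone, because the domain of $B_i$ meets the interior of the
  ball~\cite{BC}. Its resolvent $\hat b_i$ is bounded by $K$ and agrees
  with $b_i$ at $\bar x$. Now convolve $y\mapsto\hat b_i(Ky)/K$ with a
  smooth probability density supported in the ball of radius
  $\mu/\Lambda$. This preserves firm non-expansiveness and gives a
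  smooth instance whose zero is within $1/\Lambda$ of $\bar x/K$.
  Solving it determines $\bar x$ up to $2K/\Lambda\le1/\Lambda_0$.
\end{proof}

\section{Smoothing a monotone map}
\label{sec:flow}

Let $b$ be one of the maps of a smooth instance and let $M$ be a
positive definite matrix, the \emph{reference metric}. We evolve a map
$a(\cdot,t):\R^d\to\R^d$ by
\begin{equation}\label{eq:flow}
  \partial_t a=\sum_{i,j}(G^{-1})_{ij}\,\partial_i\partial_j a,
  \qquad G=S+tM,\qquad a(y,0)=b(y)+\mu y,
\end{equation}
where $J=\nabla a$ is the Jacobian and $S=\sym J$. At time $t$ the
diffusion is slow in the directions in which $S$ is much larger than
$tM$. So the flow treats weak curvature first and strong curvature
later.

A tensor $h_{lpq}$ that is symmetric in $p$ and $q$, such as
$(\nabla^2a)_{lpq}=\partial_p\partial_qa_l$, has an output index $l$
and two input indices. It can be contracted with a vector $k$ and a
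matrix $\Theta$ in two ways,
\[
  h^{\rm out}(k,\Theta)=\sum_{l,p,q}h_{lpq}\,k_l\,\Theta_{pq},\qquad
  h^{\rm in}(k,\Theta)=\sum_{l,p,q}h_{lpq}\,k_p\,\Theta_{lq}.
\]
A statement about $h(k,\Theta)$ refers to both contractions.

\begin{theorem}\label{thm:flow}
  Equation~\eqref{eq:flow} has a smooth solution for all $t\ge0$ that
  depends smoothly on $M$ and satisfies
  \begin{equation}\label{eq:basic}
    |a(y,t)-\mu y|\le1,\qquad S\succeq\mu I,\qquad\|J\|\le2 .
  \end{equation}
  Let $T\ge e^4$, $L=2\log T$, and $(2/T)I\preceq M\preceq\mu TI$. Let
  $\dot a$ be the derivative of $a$ with respect to $M$ in a symmetric
  direction $\dot M$, and let $C=M^{-1}\dot MM^{-1}\dot MM^{-1}$. Then
  at time $T$, at every point $y$, and for all $k$, $\Theta$ and $z$,
  \begin{align}
    \nabla^2a(k,\Theta)^2&\le 8\,S[k]\,
      \big(\tr(\Theta^\top S\Theta M)+\tr(\Theta^\top M\Theta S)\big),
      \label{eq:second}\\
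    (k^\top\dot a)^2&\le32L^2\,S[k]\,\tr(CS),\label{eq:sens}\\
    (y-z)^\top\big(a(y,T)-a(z,0)\big)&\ge\mu|y-z|^2-5L\tr(M^{-1}S).
      \label{eq:gap}
  \end{align}
\end{theorem}

Inequalities~\eqref{eq:second} and~\eqref{eq:sens} have the form
$u^2\le vw$, where $v,w\ge0$ and all three quantities are linear in the
smoothed map. By the Cauchy--Schwarz inequality they survive sums and
expectations \emph{with the same constants}. This is why the number of
nodes will hardly matter. We prove Theorem~\ref{thm:flow} in
Section~\ref{sec:flowproof}.

\section{The algorithm}
\label{sec:algorithm}

Consider a smooth instance of size $\Lambda$. By
Lemma~\ref{lem:reduction} we may assume that $\Lambda$ exceeds any
given absolute constant. Set
\[
  T=\Lambda^9,\quad L=2\log T,\quad \eta=\frac1{14L},\quad
  \alpha=\frac{\eta^2}{4800},\quad \rho=\frac{\alpha}{500},\quad
  \gamma=\frac{\alpha^2\rho}{16},\quad\beta=\frac{\alpha^2\rho}{8\sqrt d}.
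\]
All nodes keep the same \emph{state}, consisting of a point $x$, an
invertible matrix $E$, and a scale $s>0$. Let $a_i$ be the solution
of~\eqref{eq:flow} at time $T$ for the map $b_i$ and the metric
$M=\eta^{-2}(EE^\top)^{-1}$. For a standard Gaussian vector $\xi\in\R^d$
put $\hat\xi=(1,\xi^\top)^\top$ and
\[
  F_i(\xi)=sE^\top a_i(x+E\xi),\qquad F=\sum_iF_i .
\]
Gaussian integration by parts gives
$\Ex[F\hat\xi^\top]=(\Ex F,\,\Ex\nabla F)$. The \emph{residual} of the
state is the $d\times(d+1)$ matrix
\[
  \res=\big(\Ex F,\ \sym\Ex\nabla F-I\big).
\]
Algorithm~\ref{algo} keeps the residual small while it increases $s$.
The skew-symmetric part of $\Ex\nabla F$ can be huge, so it is treated
by an implicit step.

\begin{algorithm}[h!]
  \caption{Path following for a sum of monotone maps}
  \label{algo}
  \begin{algorithmic}[1]
    \STATE initialize $s=\Lambda^{-4}$, $x=0$, and $E=(sm\mu)^{-1/2}I$
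    \REPEAT
    \STATE node $i$ sends $\Ex[F_i\hat\xi^\top]$, with every entry
      rounded to accuracy $\gamma/(m(d+1))$
    \STATE the coordinator broadcasts the sum $(r,Y)$ of the messages
    \STATE $\Gamma:=\sym Y-I$ and $\Omega:=Y-\sym Y$
    \STATE $x:=x-\alpha E(I+\alpha\Omega)^{-1}r$, and then
      $E:=E(I-\alpha\Gamma)$
    \STATE $s:=(1+\beta)s$
    \UNTIL{$s\ge\Lambda^5$}
    \RETURN $x$
  \end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
\label{sec:convergence}

Together with Lemma~\ref{lem:reduction}, the following theorem proves
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:algo}
  Algorithm~\ref{algo} solves a smooth instance of sufficiently large
  size $\Lambda$ in $O(\sqrt d\log^7\Lambda)$ rounds with messages of
  $O(d^2\log\Lambda)$ bits.
\end{theorem}

We need two lemmas. The first treats an infinitesimal step and the
second a full iteration. Throughout, $\Lambda^{-4}\le s\le2\Lambda^5$.
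If $\frac12I\preceq\sym\Ex\nabla F\preceq\frac32I$,
then~\eqref{eq:basic} implies
\begin{equation}\label{eq:Ebounds}
  \frac1{4sm}I\preceq E^\top E\preceq\frac3{2sm\mu}I .
\end{equation}
Thus $\Lambda^{-8}I\preceq M\preceq\Lambda^8I$, and all parts of
Theorem~\ref{thm:flow} apply.

Fix $s$, a point $x_0$, and a skew-symmetric matrix $N$. As functions
of $(x,E)$, define
\[
  F^N(\xi)=F(\xi)-E^\top N(x+E\xi-x_0),\qquad
  Z=\Ex[F^N\hat\xi^\top]-(0,I).
\]
We identify a $d\times(d+1)$ matrix $v=(v_0,\Delta)$ with the vector
field $v_0+\Delta\xi$. The symbols $|v|$ and $\langle v,v'\rangle$
always refer to the matrices.

\begin{lemma}\label{lem:derivative}
  Let $(x,E)$ satisfy $|Z|\le1/2$, and let $v=(v_0,\Delta)$ with
  $\Delta$ symmetric. The derivative of $Z$ in the direction
  $(Ev_0,E\Delta)$ has the form $\Delta Z+\cD v$, where
  \[
    |v-\alpha\cD v|\le(1-\alpha^2/2)\,|v| .
  \]
  In particular, $|\alpha\cD v|\le2|v|$.
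\end{lemma}
\begin{proof}
  The derivative of $F^N$ is $\Delta F^N+\nabla F^Nv+V$, where $V$
  accounts for the change of $M$. Hence the derivative of $Z$ has the
  stated form with
  \[
    \cD v=(0,\Delta)+\Ex\big[(\nabla F^Nv+V)\hat\xi^\top\big].
  \]
  For a vector field $u$ let $\cQ(u)=\Ex[u^\top\nabla F\,u]$. This is a
  positive semidefinite quadratic form, and it does not change when $F$
  is replaced by $F^N$. The matrix $\bar J=\Ex\nabla F^N$ satisfies
  $\|\bar J-I\|\le1/2$.

  Apply~\eqref{eq:second} with $Eu(\xi)$ and $E\Theta E^\top$, and
  apply~\eqref{eq:sens}, where $C=4\eta^2E\Delta^2E^\top$. Summing over
  the nodes and taking expectations gives, with $c=24\eta^{-2}$,
  \begin{equation}\label{eq:summed}
    \big(\Ex\,\nabla^2F(u,\Theta)\big)^2\le c\,\cQ(u)|\Theta|^2,\qquad
    \big(\Ex\,u^\top V\big)^2\le192L^2\eta^2\cQ(u)|\Delta|^2
    \le\cQ(u)|\Delta|^2 .
  \end{equation}
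  Let $\nu^2=\cQ(v)+|\Delta|^2$. The second bound yields
  \begin{equation}\label{eq:coercive}
    \langle\cD v,v\rangle=|\Delta|^2+\cQ(v)+\Ex\,v^\top V\ge\nu^2/2 .
  \end{equation}

  For any $v'=(v_0',\Delta')$, where $\Delta'$ need not be symmetric,
  Gaussian integration by parts gives
  \begin{equation}\label{eq:stein}
    \Ex[v'^\top\nabla F^Nv]=\langle v',\bar Jv\rangle
    +\Ex\,(\nabla^2F)^{\rm out}(v_0',\Delta)
    +\Ex\,(\nabla^2F)^{\rm in}(v,\Delta').
  \end{equation}
  This identity does not use the symmetry of $\Delta$. Taking both
  fields equal to $\Delta'\xi$, we get
  \[
    \cQ(\Delta'\xi)\le\tfrac32|\Delta'|^2+\sqrt{c\,\cQ(\Delta'\xi)}\,|\Delta'|,
    \qquad\textrm{and so}\qquad
    \cQ(\Delta'\xi)\le(3+c)|\Delta'|^2\le2c|\Delta'|^2.
  \]
  It follows that $\cQ(v')\le4c|v'|^2$. It also follows that
  $\frac12|v_0|^2\le\cQ(v_0)\le2\cQ(v)+4c|\Delta|^2$, and thus
  $|v|^2\le9c\nu^2$. For $|v'|=1$, \eqref{eq:summed}
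  and~\eqref{eq:stein} now give
  \[
    \langle\cD v,v'\rangle\le|\Delta|+\tfrac32|v|+\sqrt{3c/2}\,|\Delta|
    +\sqrt{c\,\cQ(v)}+2\sqrt c\,|\Delta|\le10\sqrt c\,\nu .
  \]
  So $|\cD v|^2\le100c\nu^2$. Since $\alpha=1/(200c)$, we conclude
  from~\eqref{eq:coercive} that
  \[
    |v-\alpha\cD v|^2\le|v|^2-\alpha\nu^2/2\le(1-\alpha^2)|v|^2 .\qedhere
  \]
\end{proof}

\begin{lemma}\label{lem:invariant}
  Initially, and after every iteration, $|\res|\le\rho$.
\end{lemma}
\begin{proof}
  In the initial state, \eqref{eq:basic} gives
  $|F(\xi)-\xi|\le\sqrt{sm/\mu}\le1/\Lambda\le\rho$. Hence
  $|\res|\le\rho$ by Bessel's inequality.

  Now assume $|\res|\le\rho$ at the start of an iteration. Let
  \[
    w=\big((I+\alpha\Omega)^{-1}r,\ \Gamma\big),\qquad
    v=(v_0,\Delta)=-\alpha w .
  \]
  The total rounding error is at most $\gamma$ and $\Omega$ is
  skew-symmetric. Therefore
  \begin{equation}\label{eq:w}
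    |w|\le|(r,\Gamma)|\le\rho+\gamma\le2\rho,\qquad
    (r,\Gamma)+(\Omega v_0,0)=w,\qquad|\Omega v_0|\le4\rho .
  \end{equation}
  Choose $x_0=x$ and $N=E^{-\top}\Omega E^{-1}$. For $\theta\in[0,1]$
  let $Z(\theta)$ be the value of $Z$ at
  $(x+\theta Ev_0,\,E(I+\theta\Delta))$. Then
  $|Z(0)-(r,\Gamma)|\le\gamma$, so $|Z(0)|\le3\rho$.

  In the sense of Lemma~\ref{lem:derivative}, the direction of this
  segment at $\theta$ is $-\alpha w_\theta$ with
  $w_\theta=(I+\theta\Delta)^{-1}w$. Its matrix part
  $\Delta_\theta=(I+\theta\Delta)^{-1}\Delta$ is symmetric. From
  $|\Delta|\le2\alpha\rho$ we get $|w_\theta-w|\le8\alpha\rho^2$ and
  $|w_\theta|\le3\rho$. As long as $|Z|\le1/2$, the lemma gives
  \[
    Z'=\Delta_\theta Z-\alpha\cD w_\theta,\qquad|Z'|\le7\rho .
  \]
  By continuity, $|Z|\le10\rho<1/2$ on the whole segment. Thus
  \[
    |Z'+w|\le|\Delta_\theta Z|+|w_\theta-\alpha\cD w_\theta|+|w-w_\theta|
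    \le(1-\alpha^2/2)|w|+46\alpha\rho^2 .
  \]
  The residual after Line~6 is obtained from
  $Z(1)+((I+\Delta)\Omega v_0,0)$ by symmetrizing the matrix part, which
  does not increase the norm. By~\eqref{eq:w}, this expression equals
  \[
    \int_0^1(Z'+w)\,d\theta+\big(Z(0)-(r,\Gamma)\big)+(\Delta\Omega v_0,0).
  \]
  Its norm is at most
  $(1-\alpha^2/2)\rho+2\gamma+54\alpha\rho^2\le(1-\alpha^2/4)\rho$.
  Finally, Line~7 replaces $\res$ by $(1+\beta)\res+\beta(0,I)$. This
  adds at most $2\beta\sqrt d=\alpha^2\rho/4$ to the norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
  The number of rounds is
  $O(\beta^{-1}\log\Lambda)=O(\sqrt d\log^7\Lambda)$. By
  Lemma~\ref{lem:invariant}, the bounds~\eqref{eq:Ebounds} hold in every
  round. So $\|E\|$, all steps, and hence $|x|$ are bounded by a
  polynomial in $\Lambda$. By~\eqref{eq:basic} the same holds for the
  entries of the messages, and $O(\log\Lambda)$ bits per entry suffice.

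  In the final state apply~\eqref{eq:gap} with $y=x+E\xi$ and
  $z=\bar x$. Sum over the nodes, multiply by $s$, and take
  expectations. The initial maps sum to zero at $\bar x$, so
  \[
    sm\mu|x-\bar x|^2\le\big(E^{-1}(x-\bar x)\big)^\top\Ex F
    +(1+5L\eta^2)\tr\Ex\nabla F .
  \]
  Let $D=\sqrt{sm}\,|x-\bar x|$. Then~\eqref{eq:Ebounds} and
  $|\res|\le\rho$ give $\mu D^2\le D+3d$, and thus $D\le3\Lambda$. Since
  $s\ge\Lambda^5$, we obtain
  $|x-\bar x|\le3\Lambda^{-3/2}\le1/\Lambda$.
\end{proof}

\section{Analysis of the flow}
\label{sec:flowproof}

It remains to prove Theorem~\ref{thm:flow}. We use two standard facts
about parabolic equations~\cite{LSU,Lunardi}.
\begin{enumerate}
\item[(P1)] Consider a system
  $\partial_tu=\sum_{i,j}c_{ij}(\nabla u,t)\,\partial_i\partial_ju$ on
  $\R^d$ with smooth scalar coefficients. Suppose that the initial
  values and all their derivatives are bounded, and that $(c_{ij})$ is
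  uniformly positive definite on them. Then there is a unique solution
  with these properties on a short time interval. It depends smoothly
  on parameters of the coefficients, in the uniform norms of all
  derivatives. It can be continued as long as the ellipticity constants
  and these norms stay bounded.
\item[(P2)] Bounded solutions of scalar, linear, uniformly parabolic
  equations with uniformly H\"older continuous coefficients satisfy
  uniform interior Schauder estimates.
\end{enumerate}
We apply (P1) to $u=a-\mu y$ and work on a compact time interval on
which the solution exists. Unnamed constants in this section may depend
on the solution and on the interval. They do not enter the final
estimates. Let
\[
  \cL=\partial_t-\sum_{i,j}(G^{-1})_{ij}\,\partial_i\partial_j .
\]

\begin{lemma}\label{lem:max}
  Let $\Phi(y,t)$ be a smooth symmetric matrix function on
  $\R^d\times[t_1,t_2]$ that grows at most linearly in $y$, with
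  $\Phi(\cdot,t_1)\succeq0$. Suppose that there is a constant $c$ with
  the following property. At every point, every unit vector $w$ has a
  time-independent local extension $w(y)$, whose first and second
  derivatives at the point are bounded by $c$, such that
  $\cL(\Phi[w])\ge-c|\Phi w|$ at the point. Then $\Phi\succeq0$.
\end{lemma}
\begin{proof}
  Let $\psi=\epsilon e^{c't}(1+|y|^2)$ with $\epsilon>0$. If
  $\Phi+\psi I$ is not always positive definite, then there is a first
  time and a point at which it has a unit null vector $w$. At this point
  $\cL(\Phi[w]+\psi|w|^2)\le0$, because the function vanishes there and
  is non-negative up to that time. But $|\Phi w|=\psi$, and the first
  two spatial derivatives of $\psi$ are $O(\psi)$. So the same
  expression is at least $(c'-O(1))\psi$, a contradiction for large
  $c'$. Now let $\epsilon\to0$.
\end{proof}

Equation~\eqref{eq:flow} is invariant under linear changes of
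coordinates $a\mapsto E^\top a(E\,\cdot)$, $M\mapsto E^\top ME$. For a
computation at a point $(y_0,t)$ we may therefore use \emph{normal
coordinates}, in which $G=S+tM=I$ at that point. In these coordinates
put
\[
  h=\tfrac12\nabla^2a,\qquad H_j=\tfrac12\partial_jJ=(h_{lpj})_{l,p},\qquad
  P^{\rm in}=\sum_jH_j^\top H_j,\qquad P^{\rm out}=\sum_jH_jH_j^\top .
\]
With $H_j$ frozen at the point, we extend a vector $k$ to an affine
field in one of two ways:
\[
  k-\sum_j(y-y_0)_jH_jk\quad\textrm{(input type)},\qquad
  k-\sum_j(y-y_0)_jH_j^\top k\quad\textrm{(output type)}.
\]

\begin{lemma}\label{lem:identities}
  Let $k$ be a field of either type, and let $P$ be $P^{\rm in}$ or
  $P^{\rm out}$ accordingly. At the point,
  \begin{equation}\label{eq:forms}
    \cL(S[k])\ge2P[k],\qquad\cL(G[k])=2P[k]+M[k],\qquad\partial_j(G[k])=0,
  \end{equation}
  and $\cL(Jk)=0$ if $k$ has input type. Moreover,
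  $\cL(G^{-1})\preceq-M$. Finally, extend the basis vector $e_l$ with
  output type and $e_p,e_q$ with input type. Then
  \begin{equation}\label{eq:simons}
    \cL\big(h(e_l,e_p,e_q)\big)=2\chi_{lpq},\qquad\textrm{where}\quad
    \chi_{lpq}=\sum_{i,j,r}h_{lij}h_{rip}h_{rjq}.
  \end{equation}
\end{lemma}
\begin{proof}
  At the point we have the product rule
  $\cL(uv)=u\cL v+v\cL u-2\sum_j\partial_ju\,\partial_jv$, and
  $G_j:=\partial_jG=H_j+H_j^\top$. Differentiating~\eqref{eq:flow} gives
  $\cL J_{lp}=-2\sum_{i,j}(G_p)_{ij}h_{lij}$, that is,
  $\cL J=-4\sum_jH_j^2$. For $k$ of input type, $\cL k=0$, and the
  product rule yields $\cL(Jk)=0$. Hence
  \[
    \cL(S[k])=\cL(k^\top Jk)=4P[k]-2\sum_jS[H_jk],\qquad
    \cL(tM[k])=M[k]-2\sum_jtM[H_jk].
  \]
  Since $S\preceq S+tM=I$, this proves the first two claims
  in~\eqref{eq:forms}. The third is $G_j[k]-2k^\top H_jk=0$. For output
  type replace $J$ and $H_j$ by their transposes. Next,
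  \[
    \cL(G^{-1})=-\cL G-2\sum_jG_j^2=-M-2P^{\rm in}-2P^{\rm out}\preceq-M .
  \]

  For~\eqref{eq:simons} let $B_l$ be the symmetric matrix
  $(h_{lij})_{i,j}$. Differentiating~\eqref{eq:flow} twice gives
  \[
    \cL h_{lpq}=-2\sum_{i,j}\big(h_{lij}\,\partial_jh_{ipq}
    +h_{ijp}\,\partial_jh_{liq}+h_{ijq}\,\partial_jh_{lpi}\big)
    +2\langle B_l,G_pG_q\rangle .
  \]
  Now apply the product rule to $h(e_l,e_p,e_q)$. The three terms that
  pair a derivative of $h$ with a derivative of a field cancel the sum
  above. The three terms that pair derivatives of two fields contribute
  $-2\langle B_l,\,H_qH_p+H_pH_q+H_pH_q^\top\rangle$. Expanding $G_pG_q$
  and using the symmetry of $B_l$ leaves
  $2\langle B_l,H_p^\top H_q\rangle=2\chi_{lpq}$.
\end{proof}

The next lemma is the heart of the proof. Its second bound is the one
that becomes additive.

\begin{lemma}\label{lem:curvature}
  The bounds~\eqref{eq:basic} hold, and for $t>0$,
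  \begin{align}
    h(k,\Theta)^2&\le\frac1{2t}\,G[k]\,\tr(\Theta^\top G\Theta G),
      \label{eq:curv1}\\
    h(k,\Theta)^2&\le\frac1t\,S[k]\,W(\Theta),\qquad
    W(\Theta)=\tr(\Theta^\top S\Theta G)+\tr(\Theta^\top G\Theta S).
      \label{eq:curv2}
  \end{align}
\end{lemma}
\begin{proof}
  Since $\cL(a-\mu y)=0$, Lemma~\ref{lem:max} applied to
  $1-e^\top(a-\mu y)$ for unit vectors $e$ gives $|a-\mu y|\le1$. By firm
  non-expansiveness of $b$, the matrices $S-\mu I$ and $2S-J^\top J$ are
  positive semidefinite at $t=0$. For $k$ of input type we have
  $\cL(S[k])\ge0$. Since $\cL k=\cL(Jk)=0$, the operator $\cL$ is
  non-positive on any constant positive semidefinite quadratic form in
  $k$ or in $Jk$. By Lemma~\ref{lem:max} both matrices stay positive
  semidefinite, which proves~\eqref{eq:basic}.

  Fix one of the two contractions. Extend $k$ with the type of its
  index. Extend $\Theta=\sum_{p,q}\Theta_{pq}e_pe_q^\top$ by extending
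  the basis vectors with the types of the other two indices. Let $P'$
  be $P^{\rm in}$ for $h^{\rm out}$ and $P^{\rm out}$ for $h^{\rm in}$,
  and define, in normal coordinates,
  \[
    A(\Theta)=\tfrac12\tr(\Theta^\top P'\Theta)
    +\tfrac12\tr(\Theta P^{\rm in}\Theta^\top).
  \]
  Let $X$ be the matrix with $h(k,\cdot)=\langle X,\cdot\rangle$. Then
  $|X|^2=P[k]$, where $P$ belongs to the type of $k$. We have
  $\sum_rB_r^2=P^{\rm in}$ and
  \begin{align*}
    \chi^{\rm out}(k,\Theta)&=\sum_r\langle B_r\Theta,XB_r\rangle
      =\sum_r\langle\Theta B_r,B_rX\rangle,\\
    \chi^{\rm in}(k,\Theta)&=\sum_j\langle H_j^\top\Theta,X^\top H_j\rangle
      =\sum_j\langle\Theta H_j^\top,H_jX^\top\rangle .
  \end{align*}
  In either case, averaging the two expressions and using the
  Cauchy--Schwarz inequality gives
  \begin{equation}\label{eq:cubic}
    |\chi(k,\Theta)|\le\sqrt{A(\Theta)A(X)} .
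  \end{equation}

  Inequalities~\eqref{eq:curv1} and~\eqref{eq:curv2} say that the
  following quadratic forms in $w=(k,\Theta)$ are positive semidefinite:
  \[
    \Phi_1[w]=\frac{G[k]}{2t}-2h(k,\Theta)+\tr(\Theta^\top G\Theta G),\qquad
    \Phi_2[w]=\frac{S[k]}t-2h(k,\Theta)+W(\Theta).
  \]
  This is true for all small $t>0$, because $h$ is bounded and
  $G\succeq S\succeq\mu I$ in the original coordinates. We apply
  Lemma~\ref{lem:max} from such a time on. We write $\equiv$ for
  equality up to $O(|\Phi w|)$, where $\Phi$ is the form under
  consideration. By the last identity in~\eqref{eq:forms}, the product
  rule produces no cross terms in the traces.

  For $\Phi_1$, the two blocks of $\Phi_1w$ give $X\equiv\Theta$ and
  $|k|^2/(2t)\equiv|X|^2$. By Lemma~\ref{lem:identities}
  and~\eqref{eq:cubic},
  \[
    \cL(\Phi_1[w])\ge-\frac{|k|^2}{2t^2}+\frac{|X|^2}t
    -2A(\Theta)-2A(X)+4A(\Theta)\equiv0 .
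  \]
  This proves~\eqref{eq:curv1} for both contractions. So
  $P^{\rm in},P^{\rm out}\preceq I/(2t)$, and $A(X)\le|X|^2/(2t)$.

  For $\Phi_2$ we have $X\equiv S\Theta+\Theta S$ and
  $S[k]/t\equiv W(\Theta)$. Using~\eqref{eq:forms} and $M=(I-S)/t$,
  \[
    \cL\big(W(\Theta)\big)\ge4A(\Theta)+\tr(\Theta^\top S\Theta M)
    +\tr(\Theta^\top M\Theta S)
    =4A(\Theta)+\frac{W(\Theta)}t-\frac2t\tr(\Theta^\top S\Theta S).
  \]
  Furthermore, $4\tr(\Theta^\top S\Theta S)\le|S\Theta+\Theta S|^2$,
  and $4\chi(k,\Theta)\le4A(\Theta)+A(X)$ by~\eqref{eq:cubic}. Hence
  \[
    \cL(\Phi_2[w])\ge-\frac{S[k]}{t^2}+\frac{2|X|^2}t-\frac{|X|^2}{2t}
    +\frac{W(\Theta)}t-\frac{|S\Theta+\Theta S|^2}{2t}
    \equiv\frac{|X|^2}t\ge0 .
  \]
  This proves~\eqref{eq:curv2}.
\end{proof}

The remaining estimates need one comparison function.

\begin{lemma}\label{lem:super}
  Let $K=tM-t^2MG^{-1}M$. For a constant matrix $C\succeq0$ and $t_0>0$
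  let $\pi_C=\tr(C(K+t_0M))$. Then $K\succeq0$, $\cL\pi_C\ge0$, and
  $\tr(CK)\le\frac t{t+t_0}\pi_C$. If $t_0M\preceq\mu I$, then
  $\pi_C\le2\tr(CS)$.
\end{lemma}
\begin{proof}
  In normal coordinates $K=S-S^2$ and $tM=I-S$. So $0\preceq K\preceq S$
  and $K\preceq tM$, which gives both upper bounds. By
  Lemma~\ref{lem:identities},
  $\cL K\succeq M-2tM^2+t^2M^3=M(I-tM)^2\succeq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
  By Lemma~\ref{lem:curvature}, on bounded time intervals the equation
  is uniformly parabolic, and $a-\mu y$, $J$, $\nabla^2a$ and
  $\partial_ta$ stay bounded. So $J$ is Lipschitz in $y$ and, by
  interpolation, H\"older continuous in $t$. Every component of
  $a-\mu y$ thus solves a scalar equation as in (P2). Repeated use of
  (P2) bounds all derivatives, and by (P1) the solution exists for all
  times.

  At time $T$ we have $S\preceq2I\preceq TM$, so $G\preceq2TM$. Since
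  $\nabla^2a=2h$, inequality~\eqref{eq:curv2} gives~\eqref{eq:second}.

  For the other two claims let $t_0=1/T$, so that $t_0M\preceq\mu I$ and
  $L=\log(T/t_0)$. For~\eqref{eq:sens} we may assume $\dot M\ne0$.
  Differentiating~\eqref{eq:flow} with respect to $M$ gives, in normal
  coordinates,
  \[
    \cL\dot a_l=-2\sum_{i,j}h_{lij}\big(\partial_j\dot a_i+t\dot M_{ij}\big).
  \]
  For $k$ of output type, the product rule therefore yields
  $\cL(k^\top\dot a)=-2t\,h^{\rm out}(k,\dot M)$. In these coordinates
  $M^{-1}\succeq tI$ and $M^{-1}KM^{-1}\succeq t^2S$, so
  $\tr(CK)\ge t^3\tr(\dot MS\dot M)$. By~\eqref{eq:curv2} and
  Lemma~\ref{lem:super},
  \[
    \big(\cL(k^\top\dot a)\big)^2\le8t\,S[k]\tr(\dot MS\dot M)
    \le\ell'(t)^2S[k]\,\pi_C,\qquad\textrm{where}\quad
    \ell(t)=1+\int_0^t\frac{3\,d\tau}{\sqrt{\tau(\tau+t_0)}} .
  \]
  Consider the quadratic form
  $\Phi_3[w]=S[k]-2\sigma\,k^\top\dot a+\sigma^2\ell^2\pi_C$ in
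  $w=(k,\sigma)$, where the scalar $\sigma$ is extended as a constant.
  It is positive definite for small $t$, since $\dot a$ vanishes at
  $t=0$. We have $S[k]\equiv\sigma^2\ell^2\pi_C$, and so
  \[
    \cL(\Phi_3[w])\ge-2|\sigma|\ell'\sqrt{S[k]\pi_C}+2\sigma^2\ell\ell'\pi_C
    \ge\frac{\ell'}{\ell}\big(\sigma^2\ell^2\pi_C-S[k]\big)\equiv0 .
  \]
  By Lemma~\ref{lem:max}, $(k^\top\dot a)^2\le\ell^2S[k]\pi_C$. With
  $\ell(T)\le7+3L\le4L$ and $\pi_C\le2\tr(CS)$ this
  gives~\eqref{eq:sens}.

  Finally, fix $z$ and let $u(y,t)=(y-z)^\top(a(y,t)-\mu y-b(z))$. This
  function grows at most linearly and is non-negative at $t=0$. It
  satisfies
  \[
    \cL u=-2\tr\big(G^{-1}(S-\mu I)\big)\ge-\frac2t\tr(M^{-1}K)
    \ge-\frac{2\pi_{M^{-1}}}{t+t_0}.
  \]
  By Lemmas~\ref{lem:max} and~\ref{lem:super},
  $u+2\log(1+t/t_0)\,\pi_{M^{-1}}\ge0$. At time $T$ this gives
  $u\ge-4(L+1)\tr(M^{-1}S)$, which implies~\eqref{eq:gap}.
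\end{proof}

\section{Convex programs with local and coupling constraints}
\label{sec:programs}

We return to Problem~\eqref{eq:program}. One could apply
Theorem~\ref{thm:main} to its optimality conditions, but this would
require Lagrange multipliers. A direct reduction shows that
boundedness is enough, with no constraint qualification. The
normalization below can be achieved by scaling.

\begin{theorem}\label{thm:program}
  Let Problem~\eqref{eq:program} be feasible with optimal value $f^*$.
  Let every $C_i$ be compact and convex, and let $f_i$ and the
  components of $g_i$ be continuous and convex on $C_i$. Assume that
  $|x|,|f_i|,|g_i|\le1$ on $C_i$. Let $d=n_1+n_2$ and
  $0<\varepsilon\le1/2$. In $O(\sqrt d\log^7(md/\varepsilon))$ rounds,
  with messages of $O(d^2\log(md/\varepsilon))$ bits, the nodes can find
  a common point $x$ and local points $(x_i,z_i)\in C_i$ with
  \[
    |x_i-x|\le\varepsilon,\qquad
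    \sum_ig_i(x_i,z_i)\le\varepsilon\ \textrm{ componentwise},\qquad
    \sum_if_i(x_i,z_i)\le f^*+\var\varepsilon .
  \]
\end{theorem}
\begin{proof}
  Let $\delta=\varepsilon^2/(16m)$ and
  \[
    \varphi_i(x',w)=\min\{\delta f_i(x',z):(x',z)\in C_i,\ \delta g_i(x',z)\le w\}.
  \]
  This function is closed, proper and convex. For $(x,y)\in\R^d$ let
  $(x_i,w_i)$ be the proximal point of $\varphi_i$ at $(x,-y)$, and let
  $z_i$ attain the minimum there. Then
  \begin{equation}\label{eq:subgradient}
    (x-x_i,\,-y-w_i)\in\partial\varphi_i(x_i,w_i).
  \end{equation}
  Define $b_i(x,y)=(x-x_i,\,-w_i)$. The monotonicity inequality for two
  instances of~\eqref{eq:subgradient} is precisely the firm
  non-expansiveness of $b_i$.

  Fix an optimal solution, with shared part $x^*$ and constraint values
  $g_i^*$, and put $w_i^*=\delta(g_i^*-\frac1m\sum_jg_j^*)$. Then
  $w_i^*\ge\delta g_i^*$, $\sum_iw_i^*=0$, and
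  $\sum_i|w_i^*|^2\le m\delta^2$. Comparing the proximal point at the
  origin with $(x^*,\delta g_i^*)$ shows that $|b_i(0)|\le2$. By
  Lemma~\ref{lem:reduction} and Theorem~\ref{thm:algo} with
  $\mu=\delta^2/m$, within the stated bounds we can find $(x,y)$ such
  that
  \[
    (e_1,e_2)=\sum_ib_i(x,y)+\delta^2(x,y)
  \]
  has norm at most $\delta^2$. Summing the subgradient inequalities
  from~\eqref{eq:subgradient} at the points $(x^*,w_i^*)$ gives
  \begin{align*}
    \delta\Big(\sum_if_i(x_i,z_i)-f^*\Big)+\sum_i|x-x_i|^2+\delta^2|y|^2
    &\le(e_1-\delta^2x)^\top(x-x^*)+e_2^\top y+\sum_iw_i^\top(w_i^*-w_i)\\
    &\le\delta^2+\frac{\delta^2}2(1+|y|^2)+\frac{m\delta^2}4 .
  \end{align*}
  Hence $\sum_if_i(x_i,z_i)\le f^*+2m\delta$. Since also
  $\sum_if_i(x_i,z_i)\ge f^*-2m$, we get
  \[
    \sum_i|x-x_i|^2+\tfrac12|\delta y|^2\le4m\delta=\varepsilon^2/4 .
  \]
  Finally,
  $\sum_ig_i(x_i,z_i)\le\sum_iw_i/\delta=\delta y-e_2/\delta$, and this
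  vector has norm at most $\varepsilon/\sqrt2+\delta\le\varepsilon$.
\end{proof}

The problems considered by Giesen and Laue, restricted to a bounded
domain, are the case $n_2=0$. For their robust SVM, $x$ is the weight
vector, the slack variables are private, and $C_i$ contains the second
order cone constraints of node $i$. Theorem~\ref{thm:program} allows
these constraints to be replaced by arbitrary convex ones. It also
allows constraints across the nodes, for instance a bound on the total
slack in each class, and each of these increases $d$ by only one.

\section{Conclusions}

We have shown that a sum of maximal monotone operators on $\R^d$ can be
solved to high accuracy in $\tilde O(\sqrt d)$ rounds of communication.
For convex programs this means that, up to logarithmic factors, the
number of rounds is at most the square root of the number of variables
and constraints that the nodes have in common. The local problems can be
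arbitrarily large and non-smooth.

The bound rests on Theorem~\ref{thm:flow}, which provides a substitute
for self-concordance that is available for every monotone map and is
stable under sums. We have not tried to optimize the power of the
logarithm. The main question that we leave open is whether the same
number of rounds can be achieved for general monotone operators with
polynomial local work.

\end{document}
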